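# Multi-Task Classification with a Learned Kernel: Optimal Rademacher Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical Rademacher complexity of the multi-task, multiple-kernel hypothesis space of Li, Georgiopoulos and Anagnostopoulos. For bounded kernels, we determine its worst-case value up to universal constants, simultaneously in both norm parameters and in the numbers of tasks, kernels and samples. Our main result is a data-dependent bound in terms of traces and largest eigenvalues of kernel matrices. Up to a factor depending only on the norm parameters, it is attained for every prescribed family of spectra, once the sample size is logarithmic in the numbers of tasks and kernels. For non-sparse kernel combinations, the same expression gives the order of the Gaussian complexity on every sample. We also find exactly when the traces alone determine the complexity.

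## 1 Introduction

Multi-task learning (MTL) trains $T$ predictors together, so that each can profit from the data of the others. One way to couple the tasks is through a common representation [3]. In multiple kernel learning (MKL), this representation is $\phi_\theta=(\sqrt{\theta_1}\phi_1,\dots,\sqrt{\theta_M}\phi_M)$, where $\phi_m$ is the feature mapping of a base kernel $k_m$ and $\theta$ is learned.

Li, Georgiopoulos and Anagnostopoulos [1] let the tasks share a norm budget as well. For $s,r\in[1,\infty]$, their hypothesis space is

$$\mathcal F_{s,r}\triangleq\Big\{x\mapsto\big[\langle w_t,\phi_\theta(x)\rangle\big]_{t=1}^T:\ \|w_t\|^2\le\lambda_t^2R,\ \lambda\in\Omega_s,\ \theta\in\Omega_r\Big\},$$

where $\Omega_r$ is the non-negative part of the $\ell_r$ unit ball. The case $M=1$ is denoted by $\mathcal F_s$. Write $r^*$ for the conjugate exponent of $r$. With $N$ samples per task and $k_m(x,x)\le1$, Theorem 6 of [1] bounds the empirical Rademacher complexity (ERC) by

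$$\hat R(\mathcal F_{s,r})\le\frac{2}{T^{1/s}}\sqrt{\frac{R\,s^*M^{\max\{1/r^*,\,2/s^*\}}}{N}}.\tag{1}$$

This bound has two limitations. First, it can be too large by a power of $M$. Second, it does not reflect how the kernels differ from task to task. Later work addresses these points in special cases. A trace bound for $s=2$ is given in [2]. The inequality of Maurer, Pontil and Romera-Paredes [6] separates traces from largest eigenvalues when the supremum over $\theta$ reduces to a maximum over single kernels, which here means $r=1$ and $s\le2$.

In this paper we treat all $s$ and $r$. Theorem 2 replaces (1) by the true worst-case order, with universal constants. Theorem 3 shows that the traces determine the ERC up to a dimension-free factor exactly when $r>\max\{1,s^*/2\}$; its upper bound is a short consequence of a lemma of Pellegrino and Teixeira [9]. Our main result, Theorem 4, identifies the additional term needed for all other $(s,r)$, and Theorem 5 shows that this term is optimal. The difficulty is that the ERC involves an operator norm of a random matrix whose entries are dependent within each row. All proofs are in the Appendix.

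## 2 Fixed Feature Mapping

Let $(x_t^i,y_t^i)\in\mathcal X\times\{-1,1\}$, $i\le N$, $t\le T$, be independent, and identically distributed within each task. We write $\asymp$ for equality up to universal constant factors, and $\asymp_{s,r}$ when the factors may depend on $s$ and $r$.

### 2.1 Theoretical Results

With independent uniform signs $\sigma_t^i$, the ERC is

$$\hat R(\mathcal F)\triangleq\frac2{TN}\,E_\sigma\sup_{f\in\mathcal F}\sum_{t,i}\sigma_t^if_t(x_t^i).$$

Let $er(f)$ be the misclassification probability averaged over the tasks. Let $\hat{er}(f)$ be the empirical average of a $1/\gamma$-Lipschitz loss with values in $[0,1]$ that dominates the $0/1$ loss. The following known result turns each of our upper bounds into a generalization bound.

**Lemma 1** ([3]; [1, Lemma 1]). *With probability at least $1-\delta$, every $f\in\mathcal F_{s,r}$ satisfies*

$$er(f)\le\hat{er}(f)+\frac1\gamma\hat R(\mathcal F_{s,r})+\sqrt{\frac{9\ln(2/\delta)}{2TN}}.$$

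Put $\rho\triangleq\min\{s^*,\ln(eT)\}$. The next statement is the baseline against which we measure the cost of learning the kernel.

**Theorem 1.** *Over all samples and all kernels with $k(x,x)\le1$,*

$$\sup\hat R(\mathcal F_s)\asymp\frac1{T^{1/s}}\sqrt{\frac{R\min\{N,\rho\}}N}.$$

### 2.2 Analysis

- For $T\ge2$ and $N\ge\rho$, the order stated in Theorem 3 of [1] is therefore optimal. Substantial improvements must concern the learned kernel.

- The constant stated there is not always valid. Its proof uses $\hat R(\mathcal F_s)\le T^{1/s'-1/s}\hat R(\mathcal F_{s'})$ for $s'\ge s$, whereas Hölder's inequality gives the reverse. Take $T=N=2$ and $s=R=1$, with the identity and the all-ones matrix as the two kernel matrices. The ERC is $(2+\sqrt2)/4>0.85$, and the stated bound is $\sqrt{\ln2}<0.84$. We do not use that step.

## 3 Learning the Feature Mapping

### 3.1 Theoretical Results

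Throughout, $p\triangleq r^*$, $q\triangleq s^*/2\in[1/2,\infty]$ and $\bar q\triangleq\max\{1,q\}$. For a non-negative $T\times M$ matrix $X$, let

$$\|X\|_{r\to q}\triangleq\max_{\theta\in\Omega_r}\|X\theta\|_q.$$

Let $K_t^m$ be the kernel matrix of $k_m$ on task $t$, and let $K_t^\theta\triangleq\sum_m\theta_mK_t^m$. We write $\|K\|$ for the largest eigenvalue of a kernel matrix. Define $T\times M$ matrices $U,A,B$, with rows $u_t,a_t,b_t$, by

$$u_{tm}\triangleq\sigma_t'K_t^m\sigma_t,\qquad a_{tm}\triangleq\operatorname{tr}K_t^m,\qquad b_{tm}\triangleq\|K_t^m\|.$$

Maximizing over the $w_t$ and then over $\lambda$ gives the following identity.

**Lemma 2** ([1, Lemma 3]). *With $Z\triangleq\|U\|_{r\to q}^{1/2}$, we have $\hat R(\mathcal F_{s,r})=\frac{2\sqrt R}{TN}EZ$.*

We begin with the setting of (1).

**Theorem 2.** *Let $\kappa\triangleq\min\{r^*,\ln(eM)\}$ and*

$$\Phi\triangleq\min\Big\{N,\ \rho+(\kappa/T)^{1/\bar q}\min\{\kappa,N\}^{1-1/\bar q}\Big\}.$$

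*For all $s,r,T,M,N$, the supremum over samples and kernels with $k_m(x,x)\le1$ satisfies*

$$\sup\hat R(\mathcal F_{s,r})\asymp\frac1{T^{1/s}}\sqrt{\frac{RM^{1/r^*}\Phi}N}.\tag{2}$$

*For $s\ge2$, moreover,*

$$1\le\frac{\sup\hat R(\mathcal F_{s,r})}{2T^{-1/s}\sqrt{RM^{1/r^*}/N}}\le1+\sqrt{\frac{2\kappa}T}.\tag{3}$$

From here on the kernels need not be bounded. We first ask when the traces suffice.

**Theorem 3.** *Let $\mathcal A\triangleq\frac{2\sqrt R}{TN}\|A\|_{r\to q}^{1/2}$. Always $\hat R(\mathcal F_{s,r})\ge\mathcal A/\sqrt2$. If $r>\bar q$, then*

$$\hat R(\mathcal F_{s,r})\le\gamma_{2\ell}\,\mathcal A,\qquad\frac1\ell\triangleq\frac1{\bar q}-\frac1r,$$

*where $\gamma_{2\ell}\le\sqrt{2\ell}$ is the $L^{2\ell}$ norm of a standard Gaussian variable. Both constants are best possible. If $r\le\bar q$, the ratio $\hat R(\mathcal F_{s,r})/\mathcal A$ is unbounded as the dimensions and the data vary.*

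For a finite non-negative family $v$ with decreasing rearrangement $v^\downarrow$, put

$$\Lambda(v)\triangleq\max_jv_j^\downarrow\ln(ej).$$

Let $\beta_t\triangleq\max_{\theta\in\Omega_r}\|K_t^\theta\|$, so that $\beta_t\le\|b_t\|_p$. Define

$$D\triangleq\begin{cases}0,&r>\bar q,\\ \Lambda\big((\beta_t)_t\big),&1<r\le q,\\ \Lambda\big((b_{tm})_{t,m}\big),&r=1,\ q\ge1,\\ \big\|(\Lambda(b_t))_t\big\|_{q/(1-q)},&r=1,\ q<1.\end{cases}$$

**Theorem 4.** *For all $s,r\in[1,\infty]$ there is a constant $C_{s,r}$ such that, for all $T,M,N$, all kernels and all samples,*

$$\hat R(\mathcal F_{s,r})\le C_{s,r}\frac{\sqrt R}{TN}\sqrt{\|A\|_{r\to q}+D}.\tag{4}$$

This bound is optimal in two senses. Let $\hat G$ be the empirical Gaussian complexity, defined as $\hat R$ with standard Gaussian variables in place of the signs.

**Theorem 5.** *(a) Let $N\ge\ln(eTM)$, and prescribe any non-negative spectrum for each $K_t^m$. There are kernels and a sample with these spectra on which (4) holds in the reverse direction, with a universal positive constant.*

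*(b) If $r>1$, then for all kernels and every sample,*

$$\hat G(\mathcal F_{s,r})\asymp_{s,r}\frac{\sqrt R}{TN}\sqrt{\|A\|_{r\to q}+D}.$$

### 3.2 Analysis

- In $\Phi$, the costs of selecting tasks and kernels add, and for $s>1$ the second vanishes as $T$ grows. For equal radii and convex combinations ($s=\infty$, $r=1$), both (1) and its corollary in [1] give $2M\sqrt{R/N}$. Inequality (3) gives $2\big(1+\sqrt{2\ln(eM)/T}\big)\sqrt{R/N}$, with the exact leading constant.

- For $s=1$ and $\ln T<r^*<\ln(MT)$, the stated bounds of [1] are infinite. Here $\Phi=\min\{N,\ln(eT)+\kappa\}$.

- For $s=2$, the bound of [2] is $\frac{2\sqrt R}{TN}(2p\sum_t\|a_t\|_p)^{1/2}$. Theorem 3 moves the sum inside the norm and gives the best constant. For normalized kernels, (3) replaces the factor $\sqrt{2p}$ by $1+\sqrt{2\kappa/T}$.

- For $1<r\le q$, the term $D$ contains no factor depending on $M$. The proof of (1) passes through $\|(\|u_t\|_p)_t\|_q$, which lets each task choose its own $\theta$. If $A=NI_T$ and $q<\infty$, that route gives at best $EZ\le T^{1/s^*}\sqrt N$ in order. Theorem 4 gives $EZ\le C_{s,r}\sqrt{N\ln(eT)}$.

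- The last case of $D$ cannot be replaced by the single-task form $\max_{t,m}b_{tm}\ln(eM)$. Let $s=\infty$ and $r=1$, and give each task $L$ rank-one kernels of trace $N$ that vanish on the other tasks. Then $\|A\|_{r\to q}=NT$ and $D=NT\ln(eL)$, while the single-task form is only $N\ln(eTL)$.

## 4 Discussion

### 4.1 Relation to Group-Lasso type regularizer

Eliminating $\lambda$ turns the constraint of $\mathcal F_{s,r}$ into $(\sum_t\|w_t\|^s)^{2/s}\le R$ [1, Theorem 7]. Our results therefore apply to the balls of this regularizer. For $T=1$ and $r>1$, Theorem 3 reduces to the trace bound for $\ell_r$-norm MKL [4, 5], with the optimal constant $\gamma_{2r^*}$.

### 4.2 Other related works

The closest learning-theoretic work is [6]. The case $r=1$, $q\ge1$ of Theorem 4 is its argument, combined with the rearranged logarithmic weights used by van Handel [12]. For $r=1$ and large $N$, the order of the upper bound in (2) can also be derived from [6]. The change of exponent in our proof of (2) is used for one task in [5]. The new arguments are those for $1<r\le q<\infty$ and for $r=1$, $q<1$, where the maximizing $\theta$ need not be a single kernel.

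Pentina and Ben-David [7] showed that the overhead of learning a kernel vanishes with $T$. Their overhead is governed by a pseudodimension, which is at most $M$ for convex combinations. Ours involves $\ln M$, but is multiplied by the inverse margin. The local Rademacher bounds of [8] give fast rates for a fixed feature mapping under further assumptions on the loss, and are complementary to ours.

For Gaussian matrices with independent entries, Adamczak, Prochno, Strzelecka and Strzelecki [10] conjectured the order of the expected operator norms. The conjecture was proved by Latała and Strzelecka [11] in one range, and by Pellegrino and Teixeira [9] in the remaining ranges. That formula has a similar division into cases and similar logarithmic terms. It does not cover $U$, where all entries of a row are functions of the same signs. Bounds for independent log-concave rows, optimal up to logarithms, appear in [13]. From [9] we use one lemma, restated below as Lemma 6.

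Our proof for $1<r<q<\infty$ combines three existing ideas. The update in Lemma 7 is that of the $p$-norm perceptron [17], analyzed as in online covering [18]. Conditioning on a few selected rows comes from sample compression [19]. Restricting a union bound to connected sets is used for random matrices in [11].

## 5 Conclusions

We determined the worst-case ERC of $\mathcal F_{s,r}$ in all five parameters, and gave a data-dependent bound that is optimal for every family of spectra. For $r>1$, it also determines the Gaussian complexity of every sample. The optimality statements concern these complexities; we do not claim minimax lower bounds on the risk. A version of Theorem 4 with constants uniform in $s$ and $r$ remains open.

## 6 Appendix

### 6.1 Preliminaries

Powers, minima and inequalities of vectors are taken coordinatewise. Note that

$$Z=\max_{\theta\in\Omega_r}\big\|\big(\|(K_t^\theta)^{1/2}\sigma_t\|_2\big)_t\big\|_{s^*}$$

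is a seminorm of $\sigma$. Any family of positive semidefinite matrices $K_t^m$ is realized by block-diagonal kernels on $TN$ distinct points, so we specify examples by their matrices.

**Lemma 3.** *Let $K\ne0$ be positive semidefinite. For $\ell\ge1$, $0\le\lambda\le1/(4\|K\|)$ and $y\ge0$,*

$$\|\sigma'K\sigma\|_{L^\ell}\le\gamma_{2\ell}^2\operatorname{tr}K\le2\ell\operatorname{tr}K,\qquad Ee^{\lambda\sigma'K\sigma}\le e^{2\lambda\operatorname{tr}K},$$

$$P\big(\sigma'K\sigma\ge2\operatorname{tr}K+4y\|K\|\big)\le e^{-y}.$$

*Proof.* For the first claim, diagonalize $K$ and use the triangle inequality together with $\|\langle v,\sigma\rangle\|_{L^{2\ell}}\le\gamma_{2\ell}\|v\|_2$ [14]. For the second, let $g$ be a standard Gaussian vector. Then

$$Ee^{\lambda\sigma'K\sigma}=Ee^{\sqrt{2\lambda}\,g'K^{1/2}\sigma}\le Ee^{\lambda g'Kg}=\det(I-2\lambda K)^{-1/2}\le e^{2\lambda\operatorname{tr}K}.$$

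Markov's inequality gives the third. ∎

**Lemma 4.** *Let $F,F_1,\dots,F_n$ be seminorms of $\sigma$, with Euclidean Lipschitz constants $L,L_1,\dots,L_n$.*

*(a) $EF^2\le2(EF)^2$ and $P(F\ge EF/10)>0.4$. In particular, $P(F>z)\le0.4$ implies $EF\le10z$.*

*(b) If $\mathcal C$ is convex and $P(\sigma\in\mathcal C)\ge1/2$, then $Ee^{\operatorname{dist}(\sigma,\mathcal C)^2/16}\le2$. In particular, $P(F>2EF+Ly)\le2e^{-y^2/16}$.*

*(c) With probability at least $0.95$, $\max_jF_j\le2\max_jEF_j+8\sqrt{\Lambda((L_j^2)_j)}$.*

*Proof.* The first claim of (a) is the theorem of [15], and the second follows by the Paley–Zygmund inequality. The first claim of (b) is the convex distance inequality [16]; for the second take $\mathcal C=\{F\le2EF\}$. For (c), order the $L_j$ decreasingly and use (b) with $y=8\sqrt{\ln(ej)}$. The failure probabilities sum to at most $2\sum_j(ej)^{-4}<0.05$. ∎

The next lemma is a form of a standard lower tail estimate [20]. Let $S\triangleq N^{-1/2}\sum_{i\le N}\sigma^i$ and $c_0\triangleq1/1200$.

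**Lemma 5.** *(a) $P(S^2\ge c_0y)\ge e^{-y}$ for $1\le y\le N$.*

*(b) A binomial variable with mean at least $1/e$ is at least half its mean with probability at least $1/15$.*

*(c) If $S_1,\dots,S_n$ are independent copies of $S$ and $\ln(en)\le N$, then $E\max_j\sqrt{v_j}\,|S_j|\ge\sqrt{c_0\Lambda(v)}/15$ for all $v\ge0$.*

*Proof.* (a) Let $j=\lfloor(y+1)/2\rfloor\ge y/3$, and split the signs into $j$ blocks of size at least $N/(2j)$. By Lemma 4(a) and symmetry, each block sum is at least $\sqrt{N/(400j)}$ with probability at least $1/5$. Hence

$$P(S^2\ge j/400)\ge2\cdot5^{-j}\ge e^{1-2j}\ge e^{-y}.$$

(b) The Paley–Zygmund inequality gives the lower bound $1/(4(1+e))$.

(c) Let $j$ attain the maximum in $\Lambda(v)$. Apply (a) and (b), with $y=\ln(ej)$, to the $j$ largest coordinates. ∎

We will use the following *random sign construction*. Draw independent uniform $\varepsilon_{tm}\in\{-1,1\}^N$, and take $\varepsilon_{tm}/\sqrt N$ as a top eigenvector of $K_t^m$. Then $u_{tm}\ge b_{tm}S_{tm}^2$, with equality in rank one, where $S_{tm}=\langle\varepsilon_{tm},\sigma_t\rangle/\sqrt N$. Under the joint law of $(\varepsilon,\sigma)$, the $S_{tm}$ are independent copies of $S$. A lower bound on the joint expectation of $Z$ holds for at least one fixed $\varepsilon$.

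**Lemma 6** ([9, Lemma 2.2]). *Let $r>\bar q$ and $1/\ell=1/\bar q-1/r$. For every non-negative matrix $A$ there are $\pi_{tm}\ge0$ with sum $1$ such that, for all $\xi_{tm}\ge0$,*

$$\|(a_{tm}\xi_{tm})\|_{r\to q}\le\|A\|_{r\to q}\Big(\sum_{t,m}\pi_{tm}\xi_{tm}^\ell\Big)^{1/\ell}.$$

**Lemma 7.** *Let $1<r<\infty$ and $\theta\in\Omega_r$. Let $v_1,\dots,v_n\ge0$ satisfy $\|v_i\|_p\le1$ and $\langle v_i,\theta\rangle\ge\tau_i>0$. There are $\alpha_i\ge0$ such that the vectors $z_i=\sum_{l\le i}\alpha_lv_l$ satisfy*

$$\langle v_i,z_i^{p-1}\rangle\ge\frac{\tau_i}2\ \text{ for all }i,\qquad\|z_n^{p-1}\|_r\le p,\qquad\sum_{i:\,\alpha_i>0}\tau_i^r\le(2p)^r.$$

*In particular, $\|z_n\|_p\le p^{1/(p-1)}\le e$.*

*Proof.* Start from $z_0=0$. If $\langle v_i,z_{i-1}^{p-1}\rangle\ge\tau_i/2$, set $\alpha_i=0$. Otherwise increase $\alpha$ from zero until $z=z_{i-1}+\alpha v_i$ satisfies $\langle v_i,z^{p-1}\rangle=\tau_i$. During this increase,

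$$\frac d{d\alpha}\frac{\|z\|_p^p}p=\langle v_i,z^{p-1}\rangle\le\tau_i\le\frac d{d\alpha}\langle z,\theta\rangle.$$

Thus $\|z_n\|_p^p\le p\langle z_n,\theta\rangle\le p\|z_n\|_p$, which gives $\|z_n^{p-1}\|_r=\|z_n\|_p^{p-1}\le p$.

If $\alpha_i>0$, the increment $\Delta_i=z_i^{p-1}-z_{i-1}^{p-1}$ has $\|\Delta_i\|_r\ge\langle v_i,\Delta_i\rangle\ge\tau_i/2$. The increments are non-negative, so $\sum_i\|\Delta_i\|_r^r\le\|\sum_i\Delta_i\|_r^r\le p^r$. ∎

### 6.2 Proof of Theorems 1 and 2

Theorem 1 is the case $M=1$ of (2), since then $\kappa=1$. Put $X=U/N$ and $\psi=(\kappa/T)^{1/\bar q}\min\{\kappa,N\}^{1-1/\bar q}$. By Lemma 2, (2) is equivalent to

$$\sup E\|X\|_{r\to q}^{1/2}\asymp(T^{1/q}M^{1/p}\Phi)^{1/2}.$$

In this subsection $c$ and $C$ denote positive universal constants.

*Upper bound.* Each $K_t^m/N$ has trace at most $1$. Hence $X_{tm}\le N$ and $\|X\|_{r\to q}\le NT^{1/q}M^{1/p}$. We may therefore assume $\Phi<N$, which implies $\kappa<NT$.

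Let $W_m=\|(X_{tm})_t\|_{\bar q}$. The triangle and Hölder inequalities give

$$\|X\|_{r\to q}\le T^{1/q-1/\bar q}\|(W_m)_m\|_p.\tag{5}$$

Since $1\le\kappa\le p$ and $M^{1/\kappa}\le eM^{1/p}$, we have $E\|(W_m)_m\|_p\le eM^{1/p}\max_m\|W_m\|_{L^\kappa}$. It remains to prove

$$\|W_m\|_{L^\kappa}\le CT^{1/\bar q}(\rho+\psi).\tag{6}$$

Let $l=\min\{\bar q,\ln(eT)\}\le\rho$ and $W=\|(X_{tm})_t\|_l\ge W_m$. Then $T^{1/l}\le eT^{1/\bar q}$, and $EW\le2lT^{1/l}$ by Lemma 3. The seminorm $\sqrt W$ is $1$-Lipschitz, so Lemma 4(b) gives $\|W\|_{L^\kappa}\le C(lT^{1/l}+\kappa)$. This proves (6) if $\kappa\le N$.

If $N<\kappa<NT$, set $\lambda=1/(8N^{l-1})$, so that $\lambda X_{tm}^l\le X_{tm}/8$. By $e^x\le1+xe^x$, Cauchy–Schwarz and Lemma 3,

$$Ee^{\lambda X_{tm}^l}\le1+\lambda E\big[X_{tm}^le^{X_{tm}/8}\big]\le1+2\lambda(4l)^l.$$

Independence over $t$ yields $P\big(W^l>2T(4l)^l+8N^{l-1}y\big)\le e^{-y}$. Therefore

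$$\|W\|_{L^\kappa}\le\|W^l\|_{L^\kappa}^{1/l}\le C\big(lT^{1/l}+N(\kappa/N)^{1/l}\big).$$

As $1<\kappa/N<T$, we have $N(\kappa/N)^{1/l}\le eN(\kappa/N)^{1/\bar q}=eT^{1/\bar q}\psi$. This proves (6).

*Lower bound.* First let every $K_t^m$ be the all-ones matrix, so that $X_{tm}=S_t^2$ with independent copies $S_t$ of $S$. Put $y=\min\{\rho,N\}$. By Lemma 5, with probability at least $1/15$ there are at least $Te^{-y}/2$ tasks with $S_t^2\ge c_0y$. Since $1/q\le y/q\le2$, on this event

$$\|X\|_{r\to q}\ge c\min\{\rho,N\}T^{1/q}M^{1/p}.\tag{7}$$

Next take $K_t^m=\varepsilon_{tm}\varepsilon_{tm}'$ from the random sign construction. Let $n\le T$ be a positive integer, and let $1\le y\le N$ with $ny\le\kappa$. By Lemma 5, with probability at least $1/15$ there are at least $Me^{-\kappa}/2$ indices $m$ with $X_{tm}\ge c_0y$ for all $t\le n$. Taking $\theta$ constant on these indices and zero elsewhere gives

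$$\|X\|_{r\to q}\ge c\,y\,n^{1/q}M^{1/p}.$$

If $q\ge1$, choose $y=\min\{\kappa,N\}$ and $n=\min\{T,\lfloor\kappa/y\rfloor\}$. If $q<1$ and $\kappa\ge T$, choose $y=\min\{\kappa/T,N\}$ and $n=T$. In both cases we obtain (7) with $\psi$ in place of $\rho$. In the remaining case $\psi<1\le\rho$. This proves (2).

*Proof of (3).* The lower bound is attained by $K_t^m=I$. For the upper bound, $\bar q=1$ and $W_m=\sum_tX_{tm}$. By Lemma 3 and independence, the integer moments of $W_m$ are at most those of $\chi_T^2$:

$$EW_m^n\le T(T+2)\cdots(T+2n-2)\le(T+n-1)^n.$$

If $\kappa=p$, taking $n=\lceil p\rceil$ gives $E\|(W_m)_m\|_p\le M^{1/p}(T+\kappa)$. Otherwise $\kappa\ge\ln M$. The moment comparison gives $Ee^{\lambda W_m}\le(1-2\lambda)^{-T/2}$ for $0<\lambda<1/2$, so

$$E\max_mW_m\le\min_{0<\lambda<1/2}\Big(\frac\kappa\lambda+\frac T{1-2\lambda}\Big)=\big(\sqrt T+\sqrt{2\kappa}\big)^2.$$

In both cases $E\|(W_m)_m\|_p\le M^{1/p}(\sqrt T+\sqrt{2\kappa})^2$. Now use (5) and Jensen's inequality. ∎

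### 6.3 Proof of Theorem 3

For every $\theta\in\Omega_r$, Jensen's inequality and Lemma 4(a) give

$$EZ\ge\big\|\big(E\sqrt{\langle u_t,\theta\rangle}\big)_t\big\|_{s^*}\ge\sqrt{\|A\theta\|_q/2}.$$

For the upper bound, apply Lemma 6 with $\xi_{tm}=u_{tm}/a_{tm}$, where $0/0=0$. By Lemma 3,

$$EZ\le\|A\|_{r\to q}^{1/2}\Big(\sum_{t,m}\pi_{tm}E\xi_{tm}^\ell\Big)^{1/(2\ell)}\le\gamma_{2\ell}\|A\|_{r\to q}^{1/2}.$$

The constant $1/\sqrt2$ is attained for $T=M=1$, $N=2$ and the all-ones matrix.

For the remaining claims, put $\ell=\infty$ when $r\le\bar q$. If $q\le1$, take $T=1$ and $K_1^m=\varepsilon_{1m}\varepsilon_{1m}'$; then $\ell=p$. If $q>1$, take $T=M$, and let $K_t^m$ be the all-ones matrix for $t=m$ and zero otherwise. The $r\to q$ norm of a diagonal matrix is the $\ell$-norm of its diagonal.

In both cases $Z/\|A\|_{r\to q}^{1/2}$ has the law of $M^{-1/(2\ell)}\|(S_m)_m\|_{2\ell}$, with independent copies $S_m$ of $S$. As $M\to\infty$, its mean tends to $\|S\|_{L^{2\ell}}$. As $N\to\infty$, this tends to $\gamma_{2\ell}$ for finite $\ell$, and to infinity for $\ell=\infty$. ∎

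### 6.4 Proof of Theorem 4

In this subsection, constants $C,C_1,C_2$ depend only on $s$ and $r$, and we abbreviate $\|A\|_{r\to q}$ to $\|A\|$. We must show that $EZ\le C\sqrt{\|A\|+D}$. By Lemma 4(a), it suffices to bound $Z$ in this way with probability at least $0.6$.

Theorem 3 covers $r>\bar q$. In the other cases, by adding a small multiple of $I$ to each $K_t^m$ and passing to the limit, we may assume that all $a_{tm}>0$.

For finite $r$ and $q$, let $\bar\theta$ attain $\|A\|$ and put $\bar y=A\bar\theta$. The Karush–Kuhn–Tucker conditions give

$$\sum_t\bar y_t^{\,q-1}a_{tm}\le\|A\|^q\,\bar\theta_m^{\,r-1}\quad\text{for all }m,\tag{8}$$

with $0^0=1$. Indeed, equality holds where $\bar\theta_m>0$, and multiplying by $\bar\theta_m$ and summing identifies the multiplier. If $r>1$, (8) forces every $\bar\theta_m$ to be positive.

#### Case 1: $r=1$, $q\ge1$

Here $Z=\max_mF_m$, where $F_m=\|(u_{tm})_t\|_q^{1/2}$. For $q<\infty$, Lemma 3 gives $EF_m\le\sqrt{2q\|A\|}$, and the squared Lipschitz constant of $F_m$ is at most $\max_tb_{tm}$. Lemma 4(c) gives the claim. For $q=\infty$, apply Lemma 4(c) to the $TM$ seminorms $\sqrt{u_{tm}}$.

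#### Case 2: $r=1$, $q<1$

Let $\omega=q/(1-q)\ge1$ and $d_t=\|A\|^q\bar y_t^{\,1-q}+\Lambda(b_t)$. Then $\|d\|_\omega\le\|A\|+D$. By (8), $\sum_ta_{tm}/d_t\le1$ for every $m$.

For each $m$, order the tasks by increasing $b_{tm}/d_t$, breaking ties arbitrarily, and denote this order by $\preceq_m$. Put

$$Q_{tm}=\sum_{t'\preceq_mt}\frac{u_{t'm}}{d_{t'}},\qquad Q_t=\max\{1,\max_mQ_{tm}\}.$$

The quadratic form $Q_{tm}$ is block-diagonal, with trace at most $1$ and largest eigenvalue $b_{tm}/d_t$. If $b_{tm}$ is the $j$-th largest entry of $b_t$, this eigenvalue is at most $1/\ln(ej)$. Lemma 3 then gives $P(Q_{tm}>2+4y)\le(ej)^{-y}$. Summing over $j$ shows that $P(Q_t>2+4y)\le2e^{-y}$ for $y\ge2$. Hence $EQ_t^{2\omega}\le C$.

The numbers $u_{tm}/d_t$ are the successive increments of $Q_{tm}$ in the order $\preceq_m$. Consequently, for every $m$,

$$\sum_t\frac{u_{tm}}{d_tQ_t^2}\le\int_0^\infty\frac{dx}{\max\{1,x\}^2}=2.$$

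Since $1/q=1/\omega+1$, Hölder's inequality gives, for every $\theta\in\Omega_1$,

$$\|U\theta\|_q\le\|(d_tQ_t^2)_t\|_\omega\sum_t\frac{\langle u_t,\theta\rangle}{d_tQ_t^2}\le2\|(d_tQ_t^2)_t\|_\omega.$$

Thus $EZ^2\le2(\sum_td_t^\omega EQ_t^{2\omega})^{1/\omega}\le C(\|A\|+D)$.

#### Case 3: $r>1$, $q=\infty$

The following estimate holds whenever $1<r\le q$. The seminorm

$$F_t=\|u_t\|_p^{1/2}=\max_{\theta\in\Omega_r}(\sigma_t'K_t^\theta\sigma_t)^{1/2}$$

has squared Lipschitz constant $\beta_t$. By Lemma 3, $EF_t\le\sqrt{2p\|a_t\|_p}\le\sqrt{2p\|A\|}$. Lemma 4(c) shows that, with probability at least $0.95$,

$$\max_t\|u_t\|_p\le72p\,(\|A\|+D).$$

For $q=\infty$ the left side is $Z^2$, which settles this case.

In the last two cases, rescale the kernels so that $\|A\|+D=1/(72p)$, and label the tasks by decreasing $\beta_t$. Then

$$\|A\|\le1,\qquad\beta_t\le\frac1{72\ln(et)},\qquad P(\mathcal G)\ge0.95,\quad\text{where }\mathcal G\triangleq\{\max_t\|u_t\|_p\le1\}.\tag{9}$$

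It remains to show that $\|U\|_{r\to q}\le C$ with probability at least $0.6$.

#### Case 4: $1<r=q<\infty$

We use Schur's test. If $X_{tm}=\nu_{tm}\zeta_{tm}$ with non-negative factors, Hölder's inequality in each row gives

$$\|X\|_{r\to r}\le\max_t\|\nu_t\|_p\cdot\max_m\Big(\sum_t\zeta_{tm}^r\Big)^{1/r}.\tag{10}$$

Put $\mu_{tm}=(a_{tm}\bar\theta_m/\bar y_t)^{1/p}$. Then $\|\mu_t\|_p=1$, and (8) gives $\sum_t(a_{tm}/\mu_{tm})^r\le1$.

*The typical part.* The closed convex set

$$\mathcal C_t=\big\{x\in\mathbb R^N:\ \|(\mu_{tm}\,x'K_t^mx/a_{tm})_m\|_p\le4p\big\}$$

contains $\sigma_t$ with probability at least $1/2$, by Lemma 3 and Markov's inequality. Let $\bar\sigma_t$ be the point of $\mathcal C_t$ nearest to $\sigma_t$, and let $\xi_t=\|\sigma_t-\bar\sigma_t\|_2^2/32$. Lemma 4(b) gives $Ee^{2\xi_t}\le2$. Put $Y_{tm}=\bar\sigma_t'K_t^m\bar\sigma_t$. By (10) with $\zeta_{tm}=a_{tm}/\mu_{tm}$, we always have $\|Y\|_{r\to r}\le4p$.

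*The remainder.* Let $V_{tm}=(u_{tm}-2Y_{tm})_+$ if $\|u_t\|_p\le1$, and $V_{tm}=0$ otherwise. Row $V_t$ depends only on $\sigma_t$, and $U\le2Y+V$ on $\mathcal G$. Moreover, $V_{tm}\le u_{tm}$ and $V_{tm}\le2(\sigma_t-\bar\sigma_t)'K_t^m(\sigma_t-\bar\sigma_t)$. By (9),

$$\|V_t\|_p\le\min\{1,64\beta_t\xi_t\}\le\min\{1,\xi_t/\ln(et)\}.$$

Set $\nu_{tm}=\mu_{tm}+V_{tm}/\|V_t\|_p$, with $0/0=0$, and $\zeta_{tm}=V_{tm}/\nu_{tm}$. Then

$$\|\nu_t\|_p\le2,\qquad\zeta_{tm}\le\frac{u_{tm}}{\mu_{tm}},\qquad\zeta_{tm}^r\le\|V_t\|_p^r\le\min\Big\{1,\frac{\xi_t}{\ln(et)}\Big\}.$$

Let $Q_{tm}=\sum_{t'>t}\zeta_{t'm}^r$ and $\lambda=\ln(et)$. By independence, $e^x\le1+xe^x$, Cauchy–Schwarz and Lemma 3,

$$Ee^{\lambda Q_{tm}}\le\prod_{t'>t}\Big(1+\lambda E\big[\zeta_{t'm}^re^{\xi_{t'}}\big]\Big)\le e^{\lambda C_1},\qquad C_1=\sqrt2(4r)^r.$$

Call the entry $(t,m)$ *bad* if $Q_{tm}>C_1+2p$. This event has probability at most $(et)^{-2p}$ and is independent of $V_t$. The matrix $V^{\rm bad}$ of bad entries therefore satisfies $E\|V_t^{\rm bad}\|_p^p\le(et)^{-2p}$, and

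$$P\big(\|V^{\rm bad}\|_{r\to r}>1\big)\le\sum_tE\|V_t^{\rm bad}\|_p\le\sum_t(et)^{-2}<0.23.$$

In each column, the other entries form a final segment, on which the $\zeta_{tm}^r$ sum to at most $C_1+2p+1$. By (10), $\|V-V^{\rm bad}\|_{r\to r}\le C$. Hence $\|U\|_{r\to r}\le C$ with probability at least $0.72$.

#### Case 5: $1<r<q<\infty$

We bound the level sets of $U\theta$. Lemma 7 replaces $\theta$ by a vector built from few rows of $U$. We then split these rows into connected groups, so that the union bound pays for only one task index per group.

At scale $j\ge1$, put $\tau=2^{-j}$, $\eta=2^{-p-1}\tau$ and $\epsilon=\tau^h$. Here $h=h(r)$ is fixed so large that, for all $\tau\le1/2$,

$$2\Big(\frac{2p}\tau\Big)^r\le\frac1\epsilon,\qquad2^{p-1}\Big(\frac{2p}\tau\Big)^{rp}\Big(\frac e\tau\Big)^{p-1}(\epsilon+\epsilon^{p-1})\le\frac\tau4.\tag{11}$$

For $\vartheta\ge0$ define

$$H_j(\vartheta)=\sum_t\min\big\{1,(\langle a_t,\vartheta\rangle/\tau)^{2q}\big\}.$$

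*Step 1: a fixed vector.* Fix $\vartheta\ge0$, a task $t_1$, a set $\mathcal T\subseteq\{t\ge t_1\}$ and $y\ge0$. We claim that, with probability at least $1-(et_1)^{-2}e^{-y}$,

$$\#\{t\in\mathcal T:\langle u_t,\vartheta\rangle\ge\eta\}\le CH_j(\vartheta)+C\|\vartheta\|_r/\tau+y.\tag{12}$$

We may assume $\vartheta\ne0$. At most $CH_j(\vartheta)$ tasks have $\langle a_t,\vartheta\rangle>\eta/4$. For any other $t\in\mathcal T$, Lemma 3 and (9) give

$$\pi_t\triangleq P(\langle u_t,\vartheta\rangle\ge\eta)\le\exp\Big(-\frac\eta{8\|K_t^\vartheta\|}\Big),\qquad\|K_t^\vartheta\|\le\min\Big\{\langle a_t,\vartheta\rangle,\frac{\|\vartheta\|_r}{\ln(et_1)}\Big\}.$$

Put $\lambda=1+\eta\ln(et_1)/(16\|\vartheta\|_r)$. Using each bound on $\|K_t^\vartheta\|$ for half of the exponent, we get

$$e^\lambda\pi_t\le\exp\Big(1-\frac\eta{16\langle a_t,\vartheta\rangle}\Big)\le C\big(\langle a_t,\vartheta\rangle/\tau\big)^{2q}.$$

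Let $X$ count these other tasks with $\langle u_t,\vartheta\rangle\ge\eta$. By independence, $Ee^{\lambda X}\le\exp(\sum_te^\lambda\pi_t)\le e^{CH_j(\vartheta)}$. Thus, with the stated probability,

$$X\le\frac{CH_j(\vartheta)+2\ln(et_1)+y}\lambda\le CH_j(\vartheta)+\frac{32\|\vartheta\|_r}\eta+y.$$

This proves (12).

*Step 2: a union bound.* Say that $t$ and $t'$ *overlap* at scale $j$ if $\|\min\{u_t,u_{t'}\}\|_p\ge\epsilon$.

A *code* at scale $j$ consists of distinct tasks $t_1,\dots,t_n$, with $1\le n\le1/\epsilon$, and weights $\hat\alpha_1,\dots,\hat\alpha_n\in\epsilon\mathbb Z\cap[0,e/\tau]$. Its vector is $\vartheta=(\sum_i\hat\alpha_iu_{t_i})^{p-1}$. The code is *admissible* if all $\|u_{t_i}\|_p\le1$ and each $t_i$ with $i\ge2$ overlaps an earlier task of the code. Admissibility and $\vartheta$ depend only on the rows in the code.

If $t$ overlaps $t'$ and $\|u_{t'}\|_p\le1$, then $u_{t'}^{p-1}\in\Omega_r$ and $\langle u_t,u_{t'}^{p-1}\rangle\ge\epsilon^p$. For fixed $\theta\in\Omega_r$, Lemma 3 and Markov's inequality give

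$$\sum_tP(\langle u_t,\theta\rangle\ge\epsilon^p)\le(2q)^q\epsilon^{-pq}.$$

So, given the rows of an admissible initial segment, the expected number of choices for the next task is at most $(2q)^q\epsilon^{-pq-1}$. Each weight has at most $1+e/(\tau\epsilon)$ values. By induction, the expected number of admissible codes with given $j$, $n$ and $t_1$ is at most $e^{C_2jn}$.

For each code, condition on its rows. Apply (12) to the tasks $t\ge t_1$ outside the code, with $y=(C_2+2)jn$. The probability that (12) fails for some admissible code is at most

$$\sum_{t_1,j,n\ge1}(et_1)^{-2}e^{-2jn}<0.05.$$

Add the $n$ tasks of the code, and use $x\le1+x^r$. With probability at least $0.95$, every admissible code at every scale then satisfies

$$\#\{t\ge t_1:\langle u_t,\vartheta\rangle\ge\eta\}\le C\big(H_j(\vartheta)+(\|\vartheta\|_r/\tau)^r+jn\big).\tag{13}$$

From now on, fix an outcome in $\mathcal G$ with this property. These outcomes have probability at least $0.9$.

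*Step 3: compression.* Let $\theta\in\Omega_r$ be arbitrary, and put $J_j=\{t:\langle u_t,\theta\rangle>2^{-j}\}$. On $\mathcal G$, the set $J_0$ is empty. Apply Lemma 7 once, to the rows of $J_1$, then those of $J_2\setminus J_1$, and so on, with target $2^{-j}$ on $J_j\setminus J_{j-1}$. Let $\bar\vartheta$ be the final vector $z_n^{p-1}$, so that $\|\bar\vartheta\|_r\le p$.

Fix $j$. Let $I\subseteq J_j$ be the set of tasks with positive coefficient, and let $z=\sum_{i\in I}\alpha_iu_i$. Lemma 7 gives

$$|I|\le(2p/\tau)^r,\qquad z^{p-1}\le\bar\vartheta,\qquad\langle u_t,z^{p-1}\rangle\ge\tau/2\quad(t\in J_j).$$

Also $\alpha_i\le e/\tau$, because $\|z\|_p\le e$ and $\|u_i\|_p>\tau$.

Join two tasks of $J_j$ if they overlap and at least one of them lies in $I$. Let $\hat\alpha_i$ be $\alpha_i$ rounded down to a multiple of $\epsilon$. For each connected component $\Gamma$, put

$$z_\Gamma=\sum_{i\in I\cap\Gamma}\hat\alpha_iu_i,\qquad\vartheta_\Gamma=z_\Gamma^{p-1}.$$

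We claim that

$$\langle u_t,\vartheta_\Gamma\rangle\ge\eta\qquad(t\in\Gamma).\tag{14}$$

Write $z=z_\Gamma+\sum_{i\in I}\delta_iu_i$, where $\delta_i\le\epsilon$ for $i\in\Gamma$ and $\delta_i\le e/\tau$ otherwise. Then

$$z^{p-1}\le2^{p-1}\Big(\vartheta_\Gamma+|I|^{p-1}\sum_{i\in I}\delta_i^{p-1}u_i^{p-1}\Big).$$

We always have $\langle u_t,u_i^{p-1}\rangle\le1$. If $i\in I\setminus\Gamma$, then $v=\min\{u_t,u_i\}$ has $\|v\|_p<\epsilon$, so

$$\langle u_t,u_i^{p-1}\rangle\le\langle v,u_i^{p-1}\rangle+\langle u_t,v^{p-1}\rangle\le\epsilon+\epsilon^{p-1}.$$

By (11), it follows that $\tau/2\le2^{p-1}\langle u_t,\vartheta_\Gamma\rangle+\tau/4$. This proves (14), and shows that $I\cap\Gamma$ is non-empty.

Root a spanning tree of $\Gamma$ at $t_1=\min\Gamma$, and keep only the paths from the root to $I\cap\Gamma$. Every remaining vertex outside $I$ has a child, which lies in $I$. So at most $2|I\cap\Gamma|\le1/\epsilon$ vertices remain. List parents before children, with weight $\hat\alpha_i$ on $I$ and zero elsewhere. This is an admissible code with vector $\vartheta_\Gamma$. By (13) and (14),

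$$|\Gamma|\le C\big(H_j(\vartheta_\Gamma)+(\|\vartheta_\Gamma\|_r/\tau)^r+j|I\cap\Gamma|\big).\tag{15}$$

*Step 4: summation.* Coordinatewise,

$$\sum_\Gamma\vartheta_\Gamma^r=\sum_\Gamma z_\Gamma^p\le z^p\le\bar\vartheta^r.$$

Hence $\sum_\Gamma\|\vartheta_\Gamma\|_r^r\le p^r$. With $y_t=\langle a_t,\bar\vartheta\rangle$, Minkowski's inequality gives $\|(\langle a_t,\vartheta_\Gamma\rangle)_\Gamma\|_r\le y_t$. The same bound holds for the $2q$-norm, which is smaller. Since $\min\{1,x^{2q}\}$ is at most both $x^r$ and $x^{2q}$, summing (15) over the components yields

$$|J_j|\le C\sum_t\min\{(2^jy_t)^r,(2^jy_t)^{2q}\}+Cj2^{jr}.$$

The numbers $y_t$ do not depend on $j$, and $r<q<2q$. Summing the geometric series, we conclude that

$$\|U\theta\|_q^q\le2^q\sum_{j\ge1}2^{-jq}|J_j|\le C\sum_ty_t^q+C\le C(p\|A\|)^q+C.$$

This holds for every $\theta\in\Omega_r$, and $\|A\|\le1$. The proof is complete. ∎

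### 6.5 Proof of Theorem 5

(a) By Theorem 3, it suffices to find matrices with the given spectra and $EZ\ge c\sqrt D$. There is nothing to prove if $r>\bar q$.

If $1<r\le q$, give all $K_t^m$ the top eigenvector $(1,\dots,1)'/\sqrt N$. Then $\beta_t=\|b_t\|_p$, which is the largest value the spectra allow. Moreover,

$$Z\ge\max_t\|u_t\|_p^{1/2}\ge\max_t\sqrt{\beta_t}\,|S_t|,$$

with independent copies $S_t$ of $S$. Apply Lemma 5(c).

If $r=1$, the quantity $D$ depends only on the spectra, and we use the random sign construction. For $q\ge1$ we have $Z\ge\max_{t,m}\sqrt{b_{tm}}\,|S_{tm}|$, and Lemma 5(c) applies again.

For $q<1$, let $\omega=q/(1-q)$ and $y_t=\max_mu_{tm}$. If $y\ne0$, form $\theta\in\Omega_1$ by placing, for each $t$, mass $y_t^\omega/\|y\|_\omega^\omega$ on an index attaining $y_t$. Since $(\omega+1)q=\omega$, this gives $Z^2\ge\|y\|_\omega$. By Jensen's inequality and Lemma 5(c),

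$$EZ\ge\big\|(E\sqrt{y_t})_t\big\|_{2\omega}\ge c\,\big\|(\Lambda(b_t))_t\big\|_\omega^{1/2}=c\sqrt D.$$

(b) Replace each $K_t^m$ by its Kronecker product with the $n\times n$ matrix whose entries all equal $1/n$. This changes neither $A$ nor $D$. In $Z$, it replaces each sign by a normalized sum of $n$ independent signs. By the central limit theorem and boundedness of second moments, $EZ$ converges to its Gaussian counterpart $EZ_G$ as $n\to\infty$. Theorems 3 and 4 therefore give

$$\sqrt{\|A\|_{r\to q}/2}\le EZ_G\le C_{s,r}\sqrt{\|A\|_{r\to q}+D}.$$

It remains to show that $EZ_G\ge c\sqrt D$ for $1<r\le q$. For each $t$, choose $\theta$ attaining $\beta_t$, and project the Gaussian vector of task $t$ onto a top eigenvector of $K_t^\theta$. This gives $Z_G\ge\max_t\sqrt{\beta_t}\,|g_t|$, with independent standard Gaussian $g_t$. Letting $N\to\infty$ in Lemma 5(c) shows that the mean of this maximum is at least $c\sqrt D$. ∎
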